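# Optimal Trainable Sparse Coding via Sparse Matrix Factorization

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse codes are often computed by unrolling a few steps of a proximal method and training its weights. Moreau and Bruna attributed the resulting acceleration to a factorization of the Gram matrix, and gave numerical evidence that such a factorization is necessary.

We determine the optimal network at every depth, for Gaussian inputs and every dictionary of bounded norm. Consider all $K$-layer networks of linear width whose weights have bounded operator norm. Their mean square error is minimized, to any prescribed accuracy, by a proximal splitting scheme that decomposes the Gram matrix into a sparse matrix and a residual. Every nearly optimal network approximately computes the iterate of this scheme. The dictionary need not be random, incoherent or of full rank.

For well-conditioned problems we also prove an inverse theorem. If $K$ layers reach error $(c\delta)^{16(K+2)}$, then the Gram matrix is within $\delta$ of a sparse matrix, and a single layer reaches error $O(\delta^2)$.

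## 1 Introduction

Sparse coding represents a signal $x\in\mathbb R^n$ with a few atoms of a dictionary $D\in\mathbb R^{n\times m}$ by solving

$$z^*(x)\in\arg\min_z F_x(z),\qquad F_x(z)=\tfrac12\|x-Dz\|^2+\lambda\|z\|_1. \tag{1}$$

Proximal methods such as ISTA and FISTA (Beck & Teboulle, 2009) use the same update rule for every dictionary. When $D$ is fixed and many signals must be encoded, one can unroll $K$ steps into a network and train all of its weights. This is the LISTA method of Gregor & LeCun (2010).

Moreau & Bruna (2017) asked which estimator of $z^*$ is best under a fixed computational budget, and why training helps. They wrote the Gram matrix as $B=D^\top D=A^\top SA-R$, with $A$ unitary and $S$ diagonal. They showed that the ISTA bound improves when $R$ is small and $A$ nearly preserves the $\ell_1$ norm. Their experiments suggested that such a factorization accounts for what LISTA learns, that it is necessary, and that the gain comes mostly from the first layers. These claims concern all possible weights, so proving them requires lower bounds.

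Later work treats particular architectures or generic dictionaries. Chen et al. (2018) and Ablin et al. (2019) describe the limiting weights of a LISTA that converges as its depth tends to infinity. Borgerding et al. (2017) observed that trained networks reproduce vector approximate message passing (VAMP), and Karan et al. (2024) proved that unrolled denoisers learn Bayes AMP on Gaussian matrices. Celentano et al. (2020) proved that AMP is optimal among first-order methods on Gaussian matrices. Dudeja et al. (2022) extended the analysis of first-order methods to nearly deterministic matrices with generic singular vectors. None of these results bounds a network of given depth whose weights depend arbitrarily on an arbitrary dictionary.

We answer the question of Moreau and Bruna for Gaussian inputs, with depth as the budget. The relevant factorization is $B=\Gamma-R$ with $\Gamma$ *sparse*, which includes $\Gamma=A^\top SA$ for a sparse unitary $A$. We show that a smoothed proximal splitting based on one such factorization is optimal at all depths simultaneously. We then show that the distance from $B$ to the sparse matrices limits the accuracy of every network.

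The proof expands $z^*$ in Hermite polynomials indexed by trees. A network of depth $K$ is asymptotically orthogonal to all trees of height greater than $K$, and the splitting scheme computes the sum of the others.

Several ingredients have precedents:

- For scalar parameters, the scheme is a form of VAMP or orthogonal AMP (Rangan et al., 2019; Ma & Ping, 2017).
- Our equations for $\Gamma$ are a sparse version of expectation consistency (Opper & Winther, 2005) and operator-valued subordination (Belinschi et al., 2017; see also Au et al., 2021).
- Tree expansions on random matrices appear in Bayati et al. (2015) and Jones & Pesenti (2024). Our tensor bounds resemble those of Mingo & Speicher (2012).
- Ranks of tensor flattenings were used for depth separation by Cohen et al. (2016) and Bruna (2026).

Section 2 defines the scheme, states the results and interprets them. Section 3 concludes, and Appendix A contains the proofs.

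## 2 Optimal Networks from Sparse Matrix Factorizations

### 2.1 Sparse Proximal Splitting

A problem is **$M$-bounded** if $n\le m$, $\|D\|\le M$, $\lambda\in[1/M,M]$, and $x$ is centered Gaussian with $\|\operatorname{Cov}x\|\le M$. Write $b=D^\top x$, and let $h_\lambda$ denote soft thresholding. Errors are measured by

$$\|f\|_D^2=\frac1m\,\mathbb E\|Df(x)\|^2 .$$

The quantity $\|f-z^*\|_D$ does not depend on the choice of minimizer in (1).

The class $\mathcal F(K,M)$ consists of the networks

$$a_0=x,\qquad a_k=\sigma_k\Big(\sum_{j<k}W_{kj}a_j+c_k\Big),\qquad \Phi(x)=\sum_{j\le K}W_{K+1,j}a_j+c_{K+1}.$$

There are $K$ hidden layers of width at most $Mm$, and $\|W_{kj}\|\le M$. Each neuron may have its own $1$-Lipschitz activation. All parameters may depend on the problem in any way. The class contains LISTA, LFISTA and FacNet whenever their weight matrices have norm at most $M$.

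A matrix is **$s$-sparse** if each row and column has at most $s$ nonzero entries. For $\Gamma\succ0$, define

$$\eta_\Gamma(y)=\arg\min_z\ \tfrac12z^\top\Gamma z-y^\top z+\lambda\|z\|_1 .$$

If $\Gamma'\succeq\alpha I$, then $\eta_{\Gamma'}$ is odd and $1/\alpha$-Lipschitz. The optimality conditions give $\eta_\Gamma(y)=\eta_{\Gamma'}(y+(\Gamma'-\Gamma)\eta_\Gamma(y))$, so

$$\|\eta_\Gamma(y)-\eta_{\Gamma'}(y)\|\le\alpha^{-1}\|(\Gamma-\Gamma')\eta_\Gamma(y)\|. \tag{2}$$

A **splitting network of complexity $s$** is specified by a ridge $\mu\in[0,1]$ and positive semidefinite $s$-sparse matrices $\Gamma,\Sigma,Q_1,\dots,Q_K$ of norm at most $s$. We require $\Gamma\succeq I/s$ and $B+\mu I\succeq I/s$. Put

$$R=\Gamma-(B+\mu I),\qquad G=(B+\mu I+\Sigma)^{-1}.$$

The iterates are

$$\begin{aligned}z_0&=Gb,\\ p_k&=\mathbb E_{\xi\sim N(0,Q_k)}\,\eta_\Gamma(b+Rz_{k-1}+\xi),\\ z_k&=z_{k-1}+(I+GR)(p_k-z_{k-1}).\end{aligned}\tag{3}$$

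For $\mu=0$ and $Q_k=0$, the point $p_k$ minimizes $F_x(z)+\frac12(z-z_{k-1})^\top R(z-z_{k-1})$. This is the surrogate of Moreau and Bruna without its $\ell_1$ commutation error. Scheme (3) adds Gaussian smoothing and a fixed relaxation matrix, and it does not require $R\succeq0$.

Because $\Gamma$ is sparse, each step costs one layer.

**Proposition 2.1.** *For all $K,M,s$ and $\varepsilon>0$ there is $M'$ with the following property. On any $M$-bounded problem, the iterate $z_K$ of any splitting network of complexity $s$ is within $\varepsilon$, in $\|\cdot\|_D$, of a ReLU network in $\mathcal F(K,M')$. Likewise, $\eta_\Gamma(b)$ is within $\varepsilon$ of a ReLU network in $\mathcal F(1,M')$.*

### 2.2 Non-asymptotic Analysis

**Theorem 2.2 (optimality).** *For all $K,M$ and $\varepsilon>0$ there is $s$ with the following property. Every $M$-bounded problem, in any dimension, has a splitting network of complexity $s$ such that, for every $k\le K$ and every $\Phi\in\mathcal F(k,M)$,*

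$$\Big|\ \|\Phi-z^*\|_D^2-\|z_k-z^*\|_D^2-\|\Phi-z_k\|_D^2\ \Big|\le\varepsilon. \tag{4}$$

Thus no network of depth $k$ improves on $z_k$ by more than $\varepsilon$. By Proposition 2.1, the error of $z_k$ is attained at the same depth after enlarging the constant $M$.

Call a problem **$\kappa$-conditioned** if $n=m$, the input is centered Gaussian, and $\lambda$ and the eigenvalues of $B$ and $\operatorname{Cov}x$ all lie in $[1/\kappa,\kappa]$, where $\kappa>1$.

**Theorem 2.3 (necessity).** *There is $c>0$, depending only on $\kappa$, such that for all $K,M$ and $\delta>0$ there is $s$ with the following property. Suppose that, on a $\kappa$-conditioned problem, some $\Phi\in\mathcal F(K,M)$ satisfies*

$$\|\Phi-z^*\|_D^2\le(c\delta)^{16(K+2)}.$$

*Then $B=\Gamma-R$, where $\Gamma$ is $s$-sparse, $I/\kappa\preceq\Gamma\preceq\kappa I$, and $\|R\|_F^2\le\delta^2m$.*

The accuracy threshold does not depend on $M$. The factorization is also sufficient, which gives the following consequence.

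**Corollary 2.4.** *On a $\kappa$-conditioned problem, suppose that a network in $\mathcal F(K,M)$ has squared error at most $\varepsilon>0$. Then a network in $\mathcal F(1,M')$ has squared error at most $C\varepsilon^{1/(8K+16)}$. Here $C$ depends only on $\kappa$, and $M'$ only on $K,M,\varepsilon,\kappa$.*

*Proof.* Apply Theorem 2.3 with $(c\delta)^{16(K+2)}=\varepsilon$. The vector $z^*=\eta_B(b)$ is centered, and the Gaussian Poincaré inequality bounds its covariance. Hence (2) gives $\|\eta_\Gamma(b)-z^*\|_D^2\le C\delta^2$. Now use Proposition 2.1. ∎

### 2.3 Interpretation

#### 2.3.1 What training learns

By (4), a network whose squared error exceeds that of $z_K$ by at most $\varepsilon$ satisfies $\|\Phi-z_K\|_D^2\le2\varepsilon$. Whatever its internal weights, it computes the splitting iterate to this accuracy.

That iterate has $O(sKm)$ parameters beyond the dictionary, whereas a dense network has order $Km^2$. Its weight matrices are shared between layers, and only the smoothing changes.

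#### 2.3.2 Diminishing returns

Corollary 2.4 says that $K$ layers yield at most $O(K)$ times the number of correct digits available from one layer, plus $O(K)$.

For a family of $\kappa$-conditioned problems, with $M$ allowed to depend on the accuracy but not on the dimension, there are therefore two cases. If the Gram matrices can be approximated arbitrarily well by uniformly sparse ones, one layer reaches every accuracy. Otherwise, error $\varepsilon$ requires depth $\Omega(\log(1/\varepsilon))$, which is the order that ISTA achieves.

The lower bounds also apply to the objective gap, since $F_x(z)-F_x(z^*)\ge\frac12\|D(z-z^*)\|^2$.

#### 2.3.3 Adversarial dictionaries

Let $B$ be circulant, with eigenvalue $1/2$ or $3/2$ chosen at random on each conjugate pair of frequencies. With high probability its off-diagonal entries are $O(\sqrt{\log m/m})$ and their squares sum to $(1+o(1))m/4$. Theorem 2.3 then gives a squared error of at least $(c/3)^{16(K+2)}$ for every $M$, once $m$ is large.

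A positive definite nearest-neighbor circulant has the same Fourier eigenvectors, yet it is solved in one layer. The obstruction is therefore the distance of $B$ from the sparse matrices. An incoherent eigenbasis alone does not prevent acceleration.

## 3 Conclusions

For Gaussian inputs, one sparse factorization of the Gram matrix accounts for the best accuracy of bounded networks at every depth, on every bounded dictionary.

The results have four limitations. Exact optimality concerns mean square error rather than the objective gap. Theorem 2.3, unlike Theorem 2.2, requires an invertible Gram matrix. The bound $s$ comes from compactness and is not explicit. Finally, sparse generative priors and weight norms that grow with the dimension are not covered.

## A Proofs

Both theorems are proved by contradiction along a sequence of problems. All objects below are sequences, with the index suppressed. "Bounded" means uniformly along the sequence, in operator norm for matrices. The symbols $\lim$ and $o(1)$ refer to a fixed free ultrafilter on $\mathbb N$.

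### A.1 Sparse and incoherent matrices

Put $\tau(X)=\lim\operatorname{tr}X/m$ and $\|X\|_\tau^2=\tau(X^\top X)$. Let $\mathcal M$ be the algebra of bounded $m\times m$ matrices, modulo those with $\|X\|_\tau=0$.

Call a matrix *sparse* if it is bounded and $s$-sparse for a fixed $s$. By König's edge-coloring theorem, it is a finite sum of products of a bounded diagonal matrix and a permutation matrix. The sparse matrices form an algebra closed under transposition. Let $\mathcal N$ be its $\|\cdot\|_\tau$-closure in $\mathcal M$.

We use the following standard facts about tracial ultraproducts (Anantharaman & Popa), applied after complexification.

- Both $\mathcal M$ and $\mathcal N$ are von Neumann algebras. They are closed under functional calculus, and bounded increasing sequences converge in $\|\cdot\|_\tau$.
- The orthogonal projection $\mathcal E$ maps $\mathcal M$ onto $\mathcal N$ and preserves positivity. It satisfies $\mathcal E(YXY')=Y\mathcal E(X)Y'$ for $Y,Y'\in\mathcal N$.

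**Lemma A.1.** *(a) If $X\in\mathcal N$ and $aI\preceq X\preceq a'I$ with $a<a'$, then $X$ is a limit of symmetric sparse matrices with spectrum in $[a,a']$.*

*(b) If $\mathcal EW=0$, then $W$ has a bounded representative with $\max|W_{ij}|=o(1)$.*

*Proof.* (a) Take a symmetric sparse approximant and clip its eigenvalues to $[a,a']$. This does not increase its distance to $X$. Then approximate the clipping function by a polynomial with values in $[a,a']$ on the relevant interval.

(b) For fixed $t>0$, the entries with $|W_{ij}|\ge t$ form a sparse matrix, to which $W$ is orthogonal. So they occupy $o(m)$ rows. Let $t\to0$ slowly and set these rows to zero. ∎

Let $g$ be a standard Gaussian vector in $\mathbb R^N$, with $N\ge m$. A *field* is a random vector $f(g)\in\mathbb R^m$ with $\mathbb E\|f\|^2=O(m)$. Modulo null fields, they form a Hilbert space $\mathcal H$ with inner product $\langle f,f'\rangle=\lim\mathbb E f^\top f'/m$. Write $f^\circ=f-\mathbb Ef$.

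A field is *regular* if $\mathbb Eff^\top$ is bounded. In that case $\|Wf\|_{\mathcal H}\le C\|W\|_\tau$. By the Poincaré inequality, centered fields with bounded Lipschitz constant are regular.

### A.2 Trees and depth

A *tree* is a family $T=(T_i)_{i\le m}$ of tensors in $(\mathbb R^N)^{\otimes d}$, defined recursively. Its $d$ tensor factors are its *legs*. A tree of height $0$ is the list of rows of a bounded $m\times N$ matrix. Given trees $T_1,\dots,T_q$ with $q\ge2$, and a bounded matrix $W$, the family

$$T_i=\sum_aW_{ia}\,T_{1,a}\otimes\cdots\otimes T_{q,a} \tag{5}$$

is a tree of height $1+\max_l\operatorname{height}(T_l)$. Shapes are fixed along the sequence, and legs may be relabeled. The *clades* of $T$ are its full set of legs and the clades of the $T_l$.

A tree is **Gaussian** if it has height $0$, or if all $T_l$ are Gaussian and $\max|W_{ia}|=o(1)$. It is **local** if all $T_l$ are Gaussian and $W=I$.

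For a set $A$ of legs, view $T_i$ as a matrix $T_i^A$ whose columns are indexed by the legs in $A$. Put

$$\|T\|_A=\Big\|\sum_i(T_i^A)^\top T_i^A\Big\|^{1/2},\qquad |T|_A=\max_i\|T_i^A\|.$$

The first quantity is the operator norm of the vertical stack of the $T_i^A$.

**Lemma A.2.** *(a) Every tree has $|T|_A=O(1)$, and $\|T\|_A=O(1)$ if $A\ne\emptyset$.*

*(b) If $T$ is Gaussian and $A$ is nonempty and proper, then $|T|_A=o(1)$.*

*(c) If $T$ is Gaussian or local, then $\sum_i\langle T_i,U_i\rangle=o(m)$. This holds uniformly over trees $U$ of smaller height, on the same legs, whose matrices are bounded by a given constant.*

*Proof.* Let $A_l$ be the part of $A$ in $T_l$. For every $j$, (5) gives

$$\|T\|_A\le\|W\|\,\|T_j\|_{A_j}\prod_{l\ne j}|T_l|_{A_l}. \tag{6}$$

Also $|T|_A\le\max_i\|T_i\|_F\le\|T\|_{\text{all legs}}$. Part (a) follows by induction.

For (b), choose $j\ne j'$ such that $A_j\ne\emptyset$ and $A_{j'}$ omits a leg of $T_{j'}$. This is possible because $q\ge2$. The operator Cauchy–Schwarz inequality gives

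$$\Big\|\sum_aW_{ia}X_a\otimes Y_a\otimes Z_a\Big\|\le\max_a\|W_{ia}Z_a\|\,\Big\|\sum_aX_a^\top X_a\Big\|^{1/2}\Big\|\sum_aY_aY_a^\top\Big\|^{1/2}.$$

Take $X_a$ from $T_j$, $Y_a$ from $T_{j'}$, and $Z_a$ from the other factors. The last two norms are bounded by (a), and the maximum is $o(1)$.

For (c), say that $A$ *crosses* $\Lambda$ if $A\cap\Lambda$, $A\setminus\Lambda$ and $\Lambda\setminus A$ are all nonempty. We claim that $\|T\|_A=o(1)$ whenever $A$ crosses a clade $\Lambda$ of $T$. Such a clade belongs to some $T_l$. If $A$ lies in $T_l$, use (6) with $j=l$ and induction. Otherwise $A_j\neq\emptyset$ for some $j\ne l$, while $|T_l|_{A_l}=o(1)$ by (b). Again (6) proves the claim.

Height is the maximal length of a chain of clades with at least two legs. So some such clade $\Lambda$ of $T$ is not a clade of $U$. Consider the lowest vertex of $U$ whose clade contains $\Lambda$. At least two of its children meet $\Lambda$, and some child has a leg outside $\Lambda$. Let $A$ be the leg set of the latter child. If it misses $\Lambda$, add the legs of one child that meets $\Lambda$. Then $A$ crosses $\Lambda$.

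The legs in $A$ are joined to the rest of $U$ through a single index in $\{1,\dots,m\}$. Hence the stack of the $U_i^A$ has rank at most $m$, and

$$\Big|\sum_i\langle T_i,U_i\rangle\Big|\le m\|T\|_A\|U\|_A=o(m).\qquad∎$$

The *field of a tree* is $\mathrm I(T)_i=\langle T_i,\mathrm{He}_d(g)\rangle$, where $\mathrm{He}_d$ is the Hermite tensor. It is centered, and regular by Lemma A.2(a). We use three standard facts (Nourdin & Peccati, 2012):

- $\mathbb E[\mathrm I(T)_if]=\mathbb E\langle T_i,\nabla^df\rangle$.
- A product of two such polynomials is the sum, over partial matchings of their legs, of the polynomials of the contracted tensors.
- All $L^p$ norms, $2\le p<\infty$, are equivalent on polynomials of fixed degree.

**Lemma A.3.** *Let $y_l=\mathrm I(T_l)$ for Gaussian trees $T_1,\dots,T_q$, and let $T$ be the local tree they form. Uniformly in $i$ and in every $L^p$,*

$$\mathrm I(T)_i=\;:\!y_{1,i}\cdots y_{q,i}\!:+\,o(1),$$

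*where the Wick polynomial is taken for the covariance of $(y_{l,i})_l$. All moments of $(y_{l,i})_l$ are within $o(1)$ of Gaussian moments.*

*Proof.* Multiply the polynomial of $T_{1,i}\otimes\cdots\otimes T_{q,i}$ by the field $y_{0,i}$ of another Gaussian tree. By Lemma A.2(b), a matching contributes $o(1)$ if it uses a nonempty proper subset of the legs of any factor. The same holds if it matches $T_0$ with two or more factors.

What remains is the empty matching and the complete matchings of $T_0$ with one $T_l$. The latter sum to the coefficient $\mathbb Ey_{0,i}y_{l,i}$. This is the recursion that defines Wick polynomials, so the first claim follows by induction. All nonconstant Wick polynomials thus have mean $o(1)$, which gives the second claim. ∎

Let $\mathcal G_k$ and $\mathcal L_k$ be the closed spans of the fields of Gaussian and local trees of height $k$, with $\mathcal L_0=0$. Let $\mathcal G$ and $\mathcal L$ be their closed sums over $k$. Put $\mathcal V_k=\mathcal G_k+\mathcal L_k$ and $\mathcal V=\mathcal G+\mathcal L$.

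**Lemma A.4.** *(a) The spaces $\mathcal G_k,\mathcal L_k$ are mutually orthogonal and invariant under $\mathcal N$.*

*(b) If $\mathcal EW=0$, then $W\mathcal L_k\subset\mathcal G_k$. Each $\mathcal V_k$ is invariant under $\mathcal M$.*

*(c) If $x$ is a bounded linear image of $g$ and $\Phi\in\mathcal F(K,M)$, then $\Phi(x)^\circ\perp\mathcal V_k$ for all $k>K$.*

*Proof.* (a) Different heights are orthogonal by Lemma A.2(c), and $\mathcal G\perp\mathcal L$ by Lemma A.3. Diagonal and permutation matrices preserve both kinds of trees. Regularity extends this to $\mathcal N$.

(b) The first claim follows from Lemma A.1(b) and regularity. For $k\ge1$, every generator of $\mathcal V_k$ is a matrix times a local field. After multiplying by a further matrix, split the product as $\mathcal EW+(W-\mathcal EW)$. The case $k=0$ is immediate.

(c) Convolving the activations with a Gaussian of width $t$ changes $\Phi$ by $O(t\sqrt m)$. So we may assume that their derivatives of each positive order are bounded. Pad the layers and cut them into blocks of size $m$.

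By Faà di Bruno's formula, each $\nabla^d\Phi(g)$ is a sum of boundedly many trees, with matrices bounded uniformly in $g$. Each layer adds at most one to the height, because first derivatives of activations are absorbed into the matrices. Integrate by parts and apply Lemma A.2(c). ∎

On $\mathcal V$, let $\Pi_k$ be the projection onto $\mathcal V_0\oplus\dots\oplus\mathcal V_k$. It commutes with $\mathcal M$. Let $\tilde\Pi_k$ be the projection onto the same space with $\mathcal G_k$ removed.

### A.3 Coordinatewise maps

A *coordinatewise map* has the form $f(y_1,\dots,y_p)_i=f_i(y_{1,i},\dots,y_{p,i})$, where $p$, the values $f_i(0)$ and the Lipschitz constants are bounded.

**Lemma A.5.** *Let $f$ be coordinatewise, $y\in\mathcal G^p$, $k\ge1$ and $y'=\Pi_{k-1}y$. Let $\xi$ be an independent centered Gaussian vector with the same joint second moments as $y-y'$. Then $f(y)^\circ\in\mathcal V$ and*

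$$\tilde\Pi_kf(y)^\circ=\big(\mathbb E_\xi f(y'+\xi)\big)^\circ .$$

*Moreover, every element of $\mathcal V$ is a limit of coordinatewise maps of fields of Gaussian trees.*

*Proof.* Both sides are Lipschitz in $y$. For the right side, couple the two Gaussian vectors using the joint second moments of the fields they replace. So we may assume that each $y_a$ is a finite sum of tree fields. By mollification we may also assume that the $f_i$ have bounded derivatives.

Since $y-y'$ is orthogonal to every bounded diagonal multiple of $y'$, their cross-covariance at coordinate $i$ is $o(1)$ outside $o(m)$ coordinates. All moments are bounded, so the exceptional coordinates can be ignored.

Let $C_i'$ and $C_i''$ be the covariances of $y'$ and $y-y'$ at coordinate $i$. Expand $f_i$ in Wick polynomials for $C_i'+C_i''$, and truncate at degree $d$. The coefficients are bounded, and the Gaussian mean square error is $O(1/d)$. By the moment convergence in Lemma A.3, the same error bound holds in the limit at $y$ and at $y'+\xi$. It therefore suffices to treat a nonconstant Wick monomial.

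By Lemma A.3, such a monomial is a sum of tree fields. Expand it multilinearly in $y'$ and $y-y'$. The terms with a factor $y-y'$ are Gaussian of height at least $k$, or local of height greater than $k$. These are exactly the terms that $\tilde\Pi_k$ removes. What remains is the Wick monomial in $y'$, which is also the result of averaging over $\xi$.

For the last claim, use Lemma A.3 and truncate the Wick polynomials outside a large ball. ∎

### A.4 The factorization

In this subsection, assume $\alpha I\preceq B\preceq LI$ for fixed $0<\alpha<L$. Assume also that $b$ is a bounded linear image of $g$ with covariance bounded below, and that $\lambda$ and $1/\lambda$ are bounded.

Let $z^*=\eta_B(b)$, let $S$ be its support, and put $u=z^*+b-Bz^*$. Then $z^*=h_\lambda(u)$. For $X\succ0$, let $X_S^{-1}$ be the inverse of its principal submatrix on $S$, padded with zeros. The Jacobian of $z^*$ in $b$ is $B_S^{-1}$ almost everywhere.

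As a function of $b_j$, the coordinate $u_j$ has slope $1$ when $j\notin S$ and slope at least $1/L$ otherwise. The conditional variance of $b_j$ is bounded below, and $j\notin S$ confines $b_j$ to an interval of length $2\lambda$. Hence

$$u_j\text{ has bounded density},\qquad \mathbb P(j\in S)\ge c_0>0. \tag{7}$$

ISTA converges to $z^*$ at a uniform geometric rate. Its iterates are odd in $g$, and lie in $\mathcal V$ by Lemmas A.4(b) and A.5. Thus $z^*,u\in\mathcal V$.

Let $g'$ be an independent copy of $g$, and write $\dot f=\nabla f(g)g'$. The preceding theory applies to $(g,g')$. Let $\mathcal G'_k,\mathcal L'_k$ be the subspaces generated by trees with one leg acting on $g'$ and all others on $g$. They satisfy Lemma A.4(a,b). Differentiation sends the field of a tree with $d$ legs to a sum of $d$ such fields of the same kind and height. A *tangent field* is one of the form $P(g)g'$ with $P$ uniformly bounded.

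**Lemma A.6.** *Let $X$ be a uniform operator-norm limit of polynomials in $\operatorname{diag}(1_S)$ and bounded representatives of elements of $\mathcal N$. Then $\mathbb EX\in\mathcal N$. For every tangent field $\rho\in\mathcal G'_{\ge k}$, we have $(X-\mathbb EX)\rho\in\mathcal L'_{\ge k+1}$.*

*Proof.* By (7) and Lemma A.5, $1_S$ is a limit of bounded coordinatewise maps $f(y)$ of Gaussian tree fields in $g$. So $X$ is a limit, in mean square normalized Frobenius norm, of finite sums of matrices $\operatorname{diag}(f(y))P$ with $P$ a permutation. These have sparse means, which proves the first claim.

Since $\rho$ is tangent, we may replace $X$ by one such matrix. We may then replace $\rho$ by the field of a single tree. Expand $f(y)^\circ$ in nonconstant Wick monomials as before. The field $P\rho$ is uncorrelated with $y$, so multiplying by it gives Wick monomials of degree at least two that contain $P\rho$. By Lemma A.3 these lie in $\mathcal L'_{\ge k+1}$. ∎

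By a Neumann series, the lemma applies to $\Gamma_S^{-1}$ whenever $\Gamma\in\mathcal N$ and $\alpha I\preceq\Gamma\preceq LI$.

**Lemma A.7.** *There is $\Gamma\in\mathcal N$ with $\alpha I\preceq\Gamma\preceq LI$ such that*

$$\chi=\mathbb E\,\Gamma_S^{-1},\qquad\Sigma=\chi^{-1}-\Gamma,\qquad G=(B+\Sigma)^{-1}$$

*satisfy $\chi,\Sigma\in\mathcal N$, $\Sigma\succeq0$ and $\mathcal EG=\chi$.*

*Proof.* For any such $\Gamma$ we have $(c_0/L)I\preceq\chi\preceq\Gamma^{-1}$. Thus $\Sigma(\Gamma)=\chi^{-1}-\Gamma$ is a positive element of $\mathcal N$ of norm at most $L/c_0$.

Conversely, for positive $\Sigma\in\mathcal N$ put $\Gamma(\Sigma)=[\mathcal E(B+\Sigma)^{-1}]^{-1}-\Sigma$. Comparing $B$ with $\alpha I$ and $LI$ shows that $\alpha I\preceq\Gamma(\Sigma)\preceq LI$.

Both maps are increasing. Indeed, for $y\in\mathbb R^m$ and $Y\in\mathcal N$,

$$y^\top\Sigma(\Gamma)y=\min\big\{\mathbb E(w-y)^\top\Gamma(w-y):\ \operatorname{supp}w\subset S,\ \mathbb Ew=y\big\},$$

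$$\tau(Y^\top\Gamma(\Sigma)Y)=\min\big\{\tau(X^\top BX)+\tau((X-Y)^\top\Sigma(X-Y)):\ \mathcal EX=Y\big\}.$$

The minimizers are $w=\Gamma_S^{-1}\chi^{-1}y$ and $X=G(\mathcal EG)^{-1}Y$. Both maps are also $\|\cdot\|_\tau$-continuous, by the resolvent identity.

Alternating them from $\Gamma=\alpha I$ gives a bounded increasing sequence. Its limit is a fixed point, at which $\mathcal EG=(\Gamma+\Sigma)^{-1}=\chi$. ∎

Fix a representative of this $\Gamma$ with spectrum in $[\alpha,L]$, and define $\chi,\Sigma,G$ from it. Put

$$R=\Gamma-B,\qquad J=\Gamma_S^{-1},\qquad J^\circ=J-\chi,\qquad W=\chi^{-1}(G-\chi)\chi^{-1}.$$

Then $W$ is symmetric and $\mathcal EW=0$. Since $G^{-1}=\chi^{-1}-R$,

$$W=(I-R\chi)^{-1}R,\qquad(I-\chi R)^{-1}=I+GR. \tag{8}$$

Finally let $r=b+Rz^*$. The optimality conditions give $z^*=\eta_\Gamma(r)$. The next lemma is the reason for this choice of $\Gamma$.

**Lemma A.8.** *We have $r\in\mathcal G$ and $z^*-\chi r\in\mathcal L$.*

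*Proof.* Define tangent fields by

$$\rho_0=(I-R\chi)^{-1}\dot b,\qquad\ell_k=J^\circ\rho_k,\qquad\rho_{k+1}=W\ell_k .$$

Lemmas A.4(b) and A.6 give $\rho_k\in\mathcal G'_{\ge k}$ and $\ell_k\in\mathcal L'$. Put $e_k=\langle\ell_k,\Gamma\ell_k\rangle$.

Since $J\Gamma J=J$, the vector $J\rho_k=\chi\rho_k+\ell_k$ is orthogonal to $\rho_k-\Gamma J\rho_k=\Sigma\chi\rho_k-\Gamma\ell_k$. As $\mathcal G'\perp\mathcal L'$, this gives $e_k=\langle\chi\rho_k,\Sigma\chi\rho_k\rangle$.

Next, $w=\chi\rho_{k+1}+\ell_k$ satisfies $Rw=\rho_{k+1}$ by (8). Thus $Bw=\Gamma\ell_k-\Sigma\chi\rho_{k+1}$, and

$$e_k-e_{k+1}=\langle w,Bw\rangle\ge\alpha\|\ell_k\|_{\mathcal H}^2\ge(\alpha/L)e_k .$$

So $\rho=\sum_k\rho_k$ converges in $\mathcal G'$. It satisfies $\rho=\rho_0+WJ^\circ\rho$, which is $(I-RJ)\rho=\dot b$.

The identity $JRB_S^{-1}=B_S^{-1}-J$ shows that $(I-RJ)^{-1}=I+RB_S^{-1}$. Consequently

$$\dot r=\sum_k\rho_k\in\mathcal G',\qquad\dot z^*-\chi\dot r=J^\circ\dot r=\sum_k\ell_k\in\mathcal L'. \tag{9}$$

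If $v$ is the field of a tree with $d$ legs, then $\langle\dot f,\dot v\rangle=d\langle f,v\rangle$ for every Lipschitz field $f$. Hence (9) gives $r\perp\mathcal L$ and $z^*-\chi r\perp\mathcal G$. Both fields lie in $\mathcal V$, so the lemma follows. ∎

**Proposition A.9.** *Run (3) with these $\Gamma,\Sigma$, with $\mu=0$, and with $Q_k=\operatorname{Cov}(R(z^*-z_{k-1}))$. Then $z_k=\Pi_kz^*$ for every $k$.*

*Proof.* Write $\hat z_k=\Pi_kz^*$, so that $\Pi_kr=b+R\hat z_k$. Lemma A.8 gives $\hat z_0=\chi(b+R\hat z_0)$, that is, $\hat z_0=Gb$. It also identifies the $\mathcal G_k$-component of $z^*$:

$$\hat z_k-\tilde\Pi_kz^*=\chi R(\hat z_k-\hat z_{k-1}).$$

By (8), it remains to show that $p_k=\tilde\Pi_k\eta_\Gamma(r)$, assuming $z_{k-1}=\hat z_{k-1}$.

Approximate $\Gamma$ by a sparse $\Gamma'$ as in Lemma A.1(a). The vectors $\eta_\Gamma(r)$ and $\eta_\Gamma(b+Rz_{k-1}+\xi)$ are odd Lipschitz functions of Gaussians, so they are regular. By (2), they change by $O(\|\Gamma-\Gamma'\|_\tau)$.

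Then approximate $\eta_{\Gamma'}$ by a fixed number of ISTA steps. The result is a coordinatewise map of finitely many permuted copies of its input. Since $r\in\mathcal G$, Lemma A.5 applies to it. Letting the approximation errors tend to zero proves the claim. ∎

### A.5 Proof of Theorem 2.2

We first show that a small ridge is harmless, even for a singular dictionary.

**Lemma A.10.** *As $\mu\to0$, $\|\eta_{B+\mu I}(b)-z^*\|_D\to0$ uniformly over $M$-bounded problems.*

*Proof.* Put $z_\mu=\eta_{B+\mu I}(b)$, $y_\mu=x-Dz_\mu$ and $y_0=x-Dz^*$. By duality, $y_0$ is the projection of $x$ onto $\{y:\|D^\top y\|_\infty\le\lambda\}$, and $y_\mu$ minimizes $\|x-y\|^2+\mu^{-1}\|h_\lambda(D^\top y)\|^2$. Thus $\|x-y_\mu\|\le\Delta:=\|x-y_0\|\le\|x\|$. For the midpoint $\bar y$ of $y_\mu$ and $y_0$, the parallelogram law gives

$$\|y_\mu-y_0\|^2\le8\|x\|\,(\Delta-\|x-\bar y\|). \tag{10}$$

Fix $t\in(0,1)$ and $\mu\le t^3\lambda^2$. Let $\Delta_w$ be the distance, possibly infinite, from $x$ to the set $\{y:\|D^\top y-t\lambda w\|_\infty\le(1+t)\lambda\}$. It is jointly convex and even in $(x,w)$, so $\mathbb E\Delta_w\ge\mathbb E\Delta_0$. Rescaling gives $\Delta_0\ge\Delta-t\|x\|$.

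Let $\mathcal W=\{w\in\mathbb Z^m:\|w\|_1\le tm\}$. Each finite $\Delta_w$ is $1$-Lipschitz in $x$, so Gaussian concentration yields

$$\mathbb E\max_{w\in\mathcal W}(\Delta_0-\Delta_w)_+^2\le C\log|\mathcal W|\le C'tm\log(e/t).$$

We have $\|D^\top\bar y-\mu z_\mu/2\|_\infty\le\lambda$ and $\|z_\mu\|_1\le\|x\|^2/(2\lambda)$. If $\|x\|^2\le m/t$, rounding $\mu z_\mu/(2t\lambda)$ toward zero therefore gives $w\in\mathcal W$ with $\|x-\bar y\|\ge\Delta_w$. The complementary event has probability at most $Mt$. Now (10) and Cauchy–Schwarz give $\mathbb E\|y_\mu-y_0\|^2\le Cm\sqrt{t\log(e/t)}$. ∎

Suppose that Theorem 2.2 fails for some $K,M,\varepsilon$. Take a sequence whose $j$-th problem has no suitable network of complexity $j$. Fix a small $\varepsilon'>0$, and choose $\mu$ so that the error in Lemma A.10 is below $\varepsilon'$.

Apply Section A.4 to $B+\mu I$ and $b+\sigma g''$, where $g''$ is an additional standard Gaussian vector included in $g$. Call the solution $\tilde z^*$ and the iterates $\tilde z_k$. Proposition A.9 and Lemma A.4 give, for every sequence $\Phi\in\mathcal F(k,M)$,

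$$\langle\Phi^\circ-\tilde z_k,\ B(\tilde z^*-\tilde z_k)\rangle=0,\qquad\lim\|\tilde z_k\|_D\le\lim\|\tilde z^*\|_D. \tag{11}$$

Since $\|G\|\le1/\mu$, the solution and iterates are Lipschitz in their input with constants independent of $\sigma$. Choose $\sigma$ so small that dropping $\sigma g''$ changes them by less than $\varepsilon'$.

Next replace $\Gamma$ and $\Sigma$ by sparse approximants from Lemma A.1(a). All vectors in (3) are regular. By (2) and the resolvent identity, the iterates change arbitrarily little.

To treat $Q_k$, approximate the new $\eta_\Gamma$ by finitely many ISTA steps. The Gaussian average of this map depends, uniformly continuously, only on the entries of $Q_k$ in a fixed sparse pattern. On that pattern $Q_k$ and $\mathcal EQ_k$ agree in $\|\cdot\|_\tau$. So $Q_k$ can be replaced by a positive sparse approximant of $\mathcal EQ_k$, again with arbitrarily small error.

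We obtain splitting networks of a fixed complexity with $\lim\|z_k-\tilde z_k\|_D\le2\varepsilon'$ for $k\le K$, while $\|z^*-\tilde z^*\|_D\le2\varepsilon'$. The norms $\|\Phi^\circ\|_D$ and $\|z^*\|_D$ are bounded in terms of $K$ and $M$. The mean of $\Phi$ is orthogonal to the odd field $B(z^*-z_k)$. Hence (11) bounds the limit of the left side of (4) by $C(K,M)\varepsilon'$.

For small $\varepsilon'$, this is contradicted by choosing a violating pair $(k,\Phi)$ in each problem, with $k$ constant along the ultrafilter. ∎

### A.6 Proof of Proposition 2.1

Replace $\eta_\Gamma$ by a fixed number of ISTA steps and average over $\xi$. Each output coordinate is then a Lipschitz function of a bounded number $p$ of inputs, vanishing at zero. The dependency pattern is sparse.

These functions lie in a compact class for the norm $\sup_y|f(y)|/(1+\|y\|^2)$. Each is a limit in this norm of ReLU networks with one hidden layer. To see this, cut it off, periodize with a large period, approximate by a trigonometric polynomial, and replace each sinusoid by a bounded piecewise linear function. So a finite list of small networks approximates the whole class.

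Using one of them per coordinate gives a layer of width $O(m)$ with sparse bounded weights. The inputs in (3) have bounded coordinatewise fourth moments, so the mean square error is small. Choose the accuracies from the last layer to the first, to account for the Lipschitz constants of later layers. The linear operations in (3) are absorbed into the weights and skip connections. The same construction handles $\eta_\Gamma(b)$. ∎

### A.7 Proof of Theorem 2.3

Suppose that no $s$ works, and take a sequence of counterexamples with $s\to\infty$. Apply Section A.4 with $\alpha=1/\kappa$ and $L=\kappa$. Constants below depend only on $\kappa$. By Lemma A.1(a), $\|R\|_\tau\ge\delta$. By (8), $\|W\|_\tau\ge c\delta$.

**Step 1: the terms in (9).** Let $\rho,\rho'\in\mathcal G'$ be tangent fields and $Z\in\mathcal M$. Lemmas A.4 and A.6 give

$$\langle ZJ^\circ\rho,J^\circ\rho'\rangle=\langle J^\circ\mathcal E(Z)J^\circ\rho,\rho'\rangle=\langle\mathbb E[J^\circ\mathcal E(Z)J^\circ]\rho,\rho'\rangle .$$

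The right side depends on the pair only through $X=\mathbb E\rho\rho'^\top$. We may therefore replace the pair by linear functions of $g'$ with the same $X$. This yields

$$\mathbb E[(J^\circ\rho)(J^\circ\rho')^\top]=\mathbb E[J^\circ XJ^\circ]\quad\text{in }\mathcal M.$$

For $k\ge1$ we have $\mathbb E\rho_k\rho_0^\top=0$ in $\mathcal M$, because the heights differ. By induction, the $\rho_k$ are mutually orthogonal. Also $\operatorname{Cov}\rho_0\succeq cI$, so for independent copies $J_0^\circ,\dots,J_k^\circ$ of $J^\circ$,

$$\|\ell_k\|_{\mathcal H}^2\ge c\lim\tfrac1m\mathbb E\|J_k^\circ W\cdots WJ_0^\circ\|_F^2. \tag{12}$$

**Step 2: each atom can be switched off.** Let $\pi_j=\mathbb P(j\in S\mid u_{-j})$. We claim that for every $\epsilon>0$ there is $\theta>0$ with $\mathbb P(1-\pi_j<\theta)\le\epsilon$.

Since $b=u+(B-I)h_\lambda(u)$, the density of $u$ is the Gaussian density of $b$ times $\det B_{SS}$. Changing $u_j$ moves $b$ in the span of $e_j$ and $Be_j$, and changes the determinant by a bounded factor. Here and below, $e_j$ is a coordinate vector.

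Choose $t$ so that, with probability at least $1-\epsilon/2$, the numbers $u_j$, $e_j^\top(\operatorname{Cov}b)^{-1}b$ and $e_j^\top B(\operatorname{Cov}b)^{-1}b$ all lie in $[-t,t]$. On this event, the conditional density $\varphi$ of $u_j$ satisfies $\varphi(v)\ge c_t\varphi(u_j)$ for all $|v|\le\lambda$. Moreover $\mathbb P(|u_j|\le t,\ \varphi(u_j)\le\epsilon/(4t))\le\epsilon/2$. Integrating over $v$ proves the claim.

Let $\beta_j$ be the indicator of $1-\pi_j\ge\theta$, and put

$$\omega_j=\beta_j\frac{1_{j\in S}-\pi_j}{1-\pi_j},\qquad H_j=\mathbb E[\omega_jJ^\circ].$$

Then $|\omega_j|\le1/\theta$ and $\mathbb E[\omega_j\mid u_{-j}]=0$. For $j\in S$, the Schur complement formula gives $J-\Gamma_{S\setminus j}^{-1}=Je_je_j^\top J/J_{jj}$. Therefore

$$H_j=\mathbb E\big[\beta_j1_{j\in S}\,Je_je_j^\top J/J_{jj}\big]\succeq0,\qquad\sum_jH_j\preceq CI.$$

The matrix $H$ with rows $e_j^\top H_j$ equals $\mathbb E[\operatorname{diag}(\beta)J]$. By Cauchy–Schwarz, $\|H-\chi\|\le\kappa\sqrt\epsilon$. Fixing $\epsilon$ small gives

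$$\sum_jH_j^2\succeq H^\top H\succeq cI. \tag{13}$$

**Step 3: a lower bound for (12).** Let $\hat J=\sum_j\omega_jH_j$, which is uniformly bounded. The map

$$\Theta(X)=\mathbb E[J^\circ X\hat J]=\sum_jH_jXH_j$$

is positive semidefinite for the trace inner product, because each $H_j\succeq0$. The map $\Omega(X)=WXW$ is self-adjoint. Put $v=\Theta^{1/2}(I)$ and $\Xi=\Theta^{1/2}\Omega\Theta^{1/2}$.

The expected trace inner product of $J_k^\circ W\cdots WJ_0^\circ$ with $\hat J_kW\cdots W\hat J_0$ is $\langle v,\Xi^kv\rangle_\tau$. For even $k\ge2$, Jensen's inequality and (13) give

$$\langle v,\Xi^kv\rangle_\tau\ge\frac{\langle v,\Xi v\rangle_\tau^k}{\|v\|_\tau^{2k-2}}=\frac{\tau(\Theta(I)W\Theta(I)W)^k}{\tau(\Theta(I))^{k-1}}\ge(c\delta)^{2k}.$$

The second product has norm at most $C^{k+1}$, and $\|\ell_k\|_{\mathcal H}\le C\|\rho_k\|_{\mathcal H}$. So Cauchy–Schwarz and (12) give

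$$a:=\|\rho_k\|_{\mathcal H}\ge(c\delta)^{2k}.$$

Take $k$ to be the even number in $\{K+1,K+2\}$.

**Step 4: removing the derivative.** Let $\tilde g$ be a standard Gaussian with correlation $e^{-1/d}$ to $g$, and let $\tilde u,\tilde S$ correspond to it. Then $\mathbb E(u_j-\tilde u_j)^2\le C/d$. By (7),

$$\mathbb P(j\in S\triangle\tilde S)\le\inf_{t>0}C\big(t+1/(dt^2)\big)\le Cd^{-1/3}.$$

The matrix $B_S^{-1}-B_{\tilde S}^{-1}$ is bounded and has rank at most $|S\triangle\tilde S|$. Hence $\mathbb E\|\nabla r(g)-\nabla r(\tilde g)\|_F^2\le Cmd^{-1/3}$. It follows that the part of $\dot r$ of Hermite degree greater than $d$ has norm at most $Cd^{-1/6}$.

On degrees at most $d$, differentiation preserves heights and has norm at most $\sqrt d$. We have $\langle\dot r,\rho_k\rangle=a^2$ by Step 1, and $\rho_k$ involves only heights greater than $K$. Therefore

$$a\le\sqrt d\,\|r-\Pi_Kr\|_{\mathcal H}+Cd^{-1/6}.$$

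Taking $d=\lceil(2C/a)^6\rceil$, and using $a\le\|\dot r\|_{\mathcal H}=O(1)$, gives $\|r-\Pi_Kr\|_{\mathcal H}\ge ca^4$.

Finally, $r-\Pi_Kr=R(z^*-\Pi_Kz^*)$. Lemma A.4(c) thus gives

$$\lim\|\Phi-z^*\|_D^2\ge ca^8\ge(c_1\delta)^{16(K+2)}$$

for a constant $c_1(\kappa)>0$, where we used $\delta\le\|R\|_\tau\le\kappa$. This contradicts the hypothesis of Theorem 2.3 with $c=c_1/2$. ∎
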